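# A Short Proof of the Corrected Size Bound for Ordinal Conformal Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are ordered, a useful prediction set is a short interval. Dey, Merugu and Kaveri (NeurIPS 2023) give a size bound for Adaptive Prediction Sets (APS) built from a unimodal model with CDF error $\delta$ and $n$ calibration points. It states that these sets are no larger than the oracle interval of miscoverage $\alpha-4\delta-\frac1{n+1}$. We show that the theorem is false as printed, and we give a short, self-contained proof of a corrected version. The printed inequality holds verbatim under the coverage premise used in the original argument. For the original randomized APS scores and i.i.d. data, that premise can be dropped. The inequality then holds at a random miscoverage level whose mean exceeds the printed one, and this form is sharp. The proof pairs each score with a uniform variable and uses no conformal coverage theorem.

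## 1 Introduction

Tasks such as grading a disease or recommending a shoe size call for a short range of ordered labels that probably contains the true one. Conformal prediction controls the chance of a miss, but the length of the range needs a separate argument.

Dey, Merugu and Kaveri [2] combine APS [8] with a model whose output is always unimodal, so that the prediction sets are intervals. Their main theorem (Theorem 1 in [2]) compares these intervals with those of an oracle that knows the true distribution. Its proof combines a contiguity lemma, two oracle comparisons and the APS coverage theorem. The last of these is applied outside its scope, and the resulting statement is false. **We therefore do not prove the theorem as printed.** Our contributions are as follows.

1. We prove a corrected theorem, with the same $4\delta$, in a few lines and from first principles. The true distribution need not be unimodal.
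2. We recover the printed level $\alpha-4\delta-\frac1{n+1}$ exactly under the premise of the original argument, and in the mean for randomized scores.
3. We give a three-class example in which the printed inequality fails with probability at least $0.9$, even for a perfect model.
4. We show that the corrected bound for randomized scores cannot be improved.

## 2 Prediction Set Size Problem

**Notation:** The labels are $1,\dots,K$, and an *interval* is a non-empty set of consecutive labels. The true and fitted label distributions at input $x$ are $p_x$ and $\hat p_x$, and the fitted model is held fixed. For $a_1,\dots,a_n\in[0,1]$, the $m$-th smallest value is $a_{(m)}$, with $a_{(0)}=0$ and $a_{(n+1)}=1$. For $\alpha\in(0,1]$, put
$$m=\lceil (n+1)(1-\alpha)\rceil,\qquad \tau_0=1-\alpha+\tfrac1{n+1},\qquad\text{so that}\quad \tfrac{m}{n+1}<\tau_0 .$$

**Assumptions.** As in [2], every $\hat p_x$ is unimodal, and its CDF is within $\delta$ of that of $p_x$ at every label. The mass of an interval is a difference of two CDF values, so
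$$|p_x(I)-\hat p_x(I)|\le 2\delta\qquad\text{if $I$ is an interval or is empty.}\tag{1}$$
The calibration points $(X_i,Y_i)$, $1\le i\le n$, are i.i.d. Section 6 discusses exchangeable data.

**Ranking.** Start at a mode of $\hat p_x$ and repeatedly add a most likely label among those adjacent to the current set. Fitted probabilities do not increase away from the mode, so this lists the labels from most to least likely. The set $T_j(x)$ of the first $j$ labels is therefore an interval, and it has the largest fitted mass of any $j$ labels. We break ties by this ranking, in line with the choice of a contiguous solution in [2]. Put $T_0(x)=\emptyset$.

**Adaptive Prediction Sets.** Let $R_i$ be the position of $Y_i$ in the ranking at $X_i$. Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of the data. The *randomized score* of [8] is
$$s_i=(1-U_i)\,\hat p_{X_i}\big(T_{R_i-1}(X_i)\big)+U_i\,\hat p_{X_i}\big(T_{R_i}(X_i)\big).\tag{2}$$
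The *deterministic score* written in [2] is $s_i=\hat p_{X_i}(T_{R_i}(X_i))$. With either score, the threshold is $\hat q=s_{(m)}$ and the prediction set is
$$\hat S(x)=T_j(x)\quad\text{for the least } j\ge1 \text{ with } \hat p_x(T_j(x))\ge\hat q .\tag{3}$$
The algorithm of [8] may also discard the last label at random, which only shrinks the set. The *realized coverage* is $C=\int p_x(\hat S(x))\,dP_X(x)$, computed with $\hat q$ held fixed.

**The printed claim.** Let $S^{oracle}_\beta(x)$ be a shortest interval of true mass at least $1-\beta$, or the whole label set if $\beta<0$. Theorem 1 of [2] asserts that, when $p_x$ is also always unimodal, every test input satisfies
$$|\hat S(x)|\le \big|S^{oracle}_{\alpha-4\delta-\frac1{n+1}}(x)\big| .\tag{4}$$

## 3 Related Work

**Conformal Prediction.** Romano, Sesia and Candès [8] introduced APS and observed that its randomized score is uniform when the model is exact. This is an instance of the classical probability integral transform, which also underlies distributional conformal prediction [1]. We apply it to the true probabilities taken in the fitted order. Stability of a conformal threshold under perturbation of the scores is a standard device; see, for example, [3]. The Beta law of realized coverage goes back to Vovk [10] and is developed further in [7]. Podkopaev and Ramdas [6] observed experimentally that non-randomized variants can fail to recover the oracle sets. Sesia and Romano [9] prove an asymptotic oracle length theorem for regression under unimodality.

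**Ordinal Classification.** Growing an interval outward from the mode is the Ordinal-APS construction of Lu, Angelopoulos and Pomerantz [5]. Zhang et al. [11] note that descending-order inclusion gives an interval for unimodal models, and they compute shortest intervals for general fitted models. The closest work is [2] itself, and we know of no other proof or correction of Eqn. 4. Eqn. 6 below condenses part (a) of its proof, and our case (c) is the valid half of its part (b). Our addition to that argument is the coupling that replaces the coverage theorem.

## 4 Solution Approach

Two questions guide the proof: (i) how small must $\hat q$ be for APS to be no larger than a given oracle interval, and (ii) why is $\hat q$ that small? Each answer costs one use of Eqn. 1, which accounts for the $4\delta$.

For (ii), the argument in [2] bounds $\hat q$ in terms of $C$ and then uses $C\le\tau_0$, citing [8]. However, the upper bound in [8] concerns randomized sets, and it controls only the average coverage over calibration samples. We instead bound the scores one at a time.

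### 4.1 Size of Prediction Sets from Unimodal Models

**Theorem 1.** *There is a random variable $B$, distributed as the $m$-th smallest of $n$ independent uniform variables on $[0,1]$, such that*
$$|\hat S(x)|\le\big|S^{oracle}_{1-\gamma-4\delta}(x)\big|\qquad\text{for all $x$ simultaneously}\tag{5}$$
*in each of the following cases:*

*(a) the scores are randomized and $\gamma=B$;*

*(b) the scores are deterministic and $\gamma=B+\rho$, where $\rho=\sup_{x,k}p_x(\{k\})$;*

*(c) $\hat q\in[0,1]$ is any threshold and $\gamma\ge C$.*

*Proof.* It suffices to show that $\hat q\le\gamma+2\delta$. Any interval $I$ with $p_x(I)\ge\gamma+4\delta$ then satisfies
$$\hat p_x\big(T_{|I|}(x)\big)\ \ge\ \hat p_x(I)\ \ge\ \gamma+2\delta\ \ge\ \hat q,\tag{6}$$
so $|\hat S(x)|\le|I|$. If there is no such interval, the right side of Eqn. 5 is $K$.

(a) Define $V_i$ by Eqn. 2 with $p$ in place of $\hat p$, keeping the same sets $T_j$. Given $X_i=x$, the segments $[p_x(T_{j-1}(x)),\,p_x(T_j(x))]$ tile $[0,1]$. The rank $R_i$ selects each segment with probability equal to its length, and $U_i$ selects a uniform point in it. So the $V_i$ are i.i.d. uniform, and we take $B=V_{(m)}$. By Eqn. 1, $s_i\le V_i+2\delta$ for every $i$. Hence $\hat q\le B+2\delta$.

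(b) Here $s_i\le p_{X_i}(T_{R_i}(X_i))+2\delta\le V_i+\rho+2\delta$. Hence $\hat q\le B+\rho+2\delta$.

(c) Average $\hat q\le\hat p_x(\hat S(x))\le p_x(\hat S(x))+2\delta$ over $x$. □

This is the complete proof, and it relies only on Section 2. It dispenses with the exchange argument for contiguity in [2], the intermediate oracle set, and the imported coverage theorem with its requirement of distinct scores.

### 4.2 Recovering the Printed Level

**Corollary 1.** *(i) For either score, Eqn. 4 holds for all $x$ whenever $C\le\tau_0$.*

*(ii) For randomized scores, $|\hat S(x)|\le|S^{oracle}_{\hat\alpha}(x)|$ for all $x$, where the random level $\hat\alpha$ satisfies*
$$\mathbf E[\hat\alpha]>\alpha-4\delta-\tfrac1{n+1}.$$

*(iii) For randomized scores and $t>0$, with probability at least $1-e^{-2nt^2}$,*
$$|\hat S(x)|\le\big|S^{oracle}_{\alpha-4\delta-\frac1{n+1}-t}(x)\big|\qquad\text{for all }x.$$

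*For deterministic scores, (ii) and (iii) hold with the levels lowered by $\rho$.*

*Proof.* For (i), take $\gamma=\tau_0$ in case (c). For (ii), take $\hat\alpha=1-B-4\delta$ and use $\mathbf E[B]=\frac m{n+1}<\tau_0$.

For (iii), we bound $\mathbf P[B>\tau]$ with $\tau=\tau_0+t$, and we may assume $\tau<1$. Let $N\sim\mathrm{Binomial}(n,\tau)$ count the indices with $V_i\le\tau$. If $B>\tau$, then
$$N\le m-1\le \tfrac{nm}{n+1}\le n(\tau-t).$$
Hoeffding's inequality [4] states that $\mathbf P[N\le n(\tau-t)]\le e^{-2nt^2}$.

For deterministic scores, use case (b) in place of case (a). □

Part (i) is what the argument of [2] establishes once its premise is made explicit.

## 5 Examples

We test whether the changes to the statement are necessary.

- **RQ1:** Does Eqn. 4 hold for the algorithm written in [2]?
- **RQ2:** Do randomized scores restore Eqn. 4, or allow a better bound than Theorem 1(a)?

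Both answers are negative, even when the true distribution is unimodal.

### 5.1 RQ1: A Counterexample to the Printed Theorem

**Proposition 1.** *Let $K=3$, $\alpha=0.1$, $n\ge199$ and $0\le\delta\le0.001$. Let $X$ be uniform on $[0.91,0.92]$, with*
$$p_x=(x,\ 1-x,\ 0),\qquad \hat p_x=(x,\ 1-x-\delta x,\ \delta x).$$
*With deterministic scores, Eqn. 4 fails at an independent test input with probability at least $0.9$.*

*Proof.* Both vectors are strictly decreasing, hence unimodal, and their CDFs differ by at most $\delta$. The oracle in Eqn. 4 needs mass $\tau_0+4\delta\le0.909<x$, so it returns one label.

Almost surely each score is $X_i$ or $1-\delta X_i$. Thus $s_i\ge X_i$ and $\hat q\ge X_{(m)}$. By Eqn. 3, APS returns at least two labels whenever $X_{test}<X_{(m)}$. By symmetry of ranks, this event has probability $\frac m{n+1}\ge0.9$. □

The example allows a perfect model and arbitrarily large $n$. For $\delta>0$ the scores are almost surely distinct, so adding that hypothesis does not help. Every prediction set contains label 1, so $C\ge0.91>\tau_0$. This is the step at which the original argument fails.

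### 5.2 RQ2: Sharpness for Randomized Scores

**Proposition 2.** *Fix $n$ and $\alpha$ with $1\le m\le n$, a rational $\delta\ge0$, and $\tau>0$ with $\tau+4\delta<1$. For randomized scores,*
$$\inf\ \mathbf P\Big[\,|\hat S(x)|\le\big|S^{oracle}_{1-\tau-4\delta}(x)\big|\ \text{ for all }x\Big]=\mathbf P[B\le\tau].$$
*The infimum is over all $K$, all input distributions, and all unimodal $p,\hat p$ with CDF error at most $\delta$.*

*Proof Sketch:* Use a common input at which the model overstates the mass of its top intervals by $2\delta$, which raises the threshold. Add a rare input at which it understates the mass of the oracle intervals by $2\delta$. The full proof is in Appendix A. □

Take $\tau=\tau_0$ with $4\delta<\alpha<1$. The worst-case probability that Eqn. 4 fails at some input is then $\mathbf P[B>\tau_0]$, which tends to $1/2$ as $n\to\infty$ by the central limit theorem. Since $B\to1-\alpha$ in probability, the proposition also shows that the coefficient 4 cannot be lowered.

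## 6 Validity of the Assumptions

The proof never uses unimodality of $p_x$. Unimodality of $\hat p_x$ serves only to make each $T_j(x)$ an interval.

Theorem 1(c) and Corollary 1(i) make no sampling assumption, so they apply to the exchangeable setting of [2]. Corollary 1(iii) does not extend to that setting. To see this, take one input with $p=\hat p$ uniform on 20 labels, let $\alpha=0.1$, and let all calibration labels be copies of a single draw. With probability $1/20$ that label is ranked last, and then $\hat S$ contains all 20 labels, however large $n$ is. The oracle of miscoverage $0.05$ needs only 19.

## 7 Conclusion, Broader Impact, and Limitations

The size bound rests on one estimate: the fitted and true masses of an interval differ by at most $2\delta$. Applying it once to the scores and once to the oracle interval proves the corrected theorem. For practice, the results support randomizing the calibration scores when near-oracle size matters. Predictions remain deterministic once the threshold is fixed.

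**Limitations:** For deterministic scores, Theorem 1(b) is useful only when individual class probabilities are small compared with $\alpha$. Proposition 1 shows that some additional loss is unavoidable for those scores. Corollary 1(ii) controls the mean oracle level and does not bound the mean set size by the right side of Eqn. 4. As in [2], the CDF error must be bounded uniformly over inputs. The network construction in Theorem 2 of [2] is a separate result and is not treated here.

## APPENDIX

## A Theoretical Analysis

*Proof of Proposition 2.* Oracle size is non-decreasing in the required mass. Theorem 1(a) therefore shows that the probability is always at least $\mathbf P[B\le\tau]$. It remains to approach this value.

**Construction.** Choose $K$ such that $d=\delta K$ is an integer and $\tau+2\delta+1/K\le1$. Let $u$ be uniform on the $K$ labels. Obtain $w$ from $u$ by moving all the mass of the first $d$ and last $d$ labels to label $d+1$. Both distributions are unimodal, and their CDFs differ by at most $\delta$. For $1\le j\le K$, the largest $w$-mass of $j$ labels is $\min(j/K+2\delta,1)$, and an interval attains it.

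Take two inputs $a$ and $b$ with $\mathbf P[X=b]=\varepsilon\in(0,1)$, and set
$$(p_a,\hat p_a)=(u,w),\qquad (p_b,\hat p_b)=(w,u).$$

**Threshold.** Let $E$ be the event that all calibration inputs equal $a$ and $B>\tau+1/K$. The $V_i$ are i.i.d. uniform conditionally on the inputs, so
$$\mathbf P[E]=(1-\varepsilon)^n\,\mathbf P[B>\tau+1/K].$$

At input $a$ we have $V_i=(R_i-1+U_i)/K$. The map $v\mapsto\min(v+2\delta,1)$ is affine between consecutive multiples of $1/K$. If $V_i>1/K$, then $R_i\ge2$, and Eqn. 2 gives $s_i=\min(V_i+2\delta,1)$. On $E$, at least $n-m+1$ of the $V_i$ exceed $\tau+1/K$. Hence $\hat q\ge\tau+2\delta+1/K$.

**Set sizes.** Since $\hat p_b$ is uniform, on $E$ we have
$$|\hat S(b)|\ge K\hat q\ge K(\tau+2\delta)+1>j,\qquad\text{where } j=\lceil K(\tau+2\delta)\rceil .$$
Some interval of length $j$ has $p_b$-mass $\min(j/K+2\delta,1)\ge\tau+4\delta$. So $|S^{oracle}_{1-\tau-4\delta}(b)|\le j$, and the inequality in the proposition fails on $E$.

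Finally, let $\varepsilon\to0$, and let $K\to\infty$ along values for which $\delta K$ is an integer. Then $\mathbf P[E]\to\mathbf P[B>\tau]$. □
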